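\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\operatorname{var}}

\title{\textbf{When readings of the response can replace readings of the predictor: minimax rates in sparse function-on-function regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear regression of one centred random curve on another. Each of $n$ subjects gives $m_1$ noisy readings of the predictor and $m_2$ noisy readings of the response, at independent uniform times. Existing optimal procedures need $m_1\ge2$, and their error contains a term in $nm_1$ that does not decrease with $m_2$. We show that the response can serve as its own instrument. Suppose that the regression operator can be inverted at the loss of $b$ derivatives, and that the error process is a polynomial random effect which this inversion removes. Under Sobolev conditions on the coefficient function and on the unknown predictor covariance, we find the minimax rate of the integrated squared error for all $(m_1,m_2)\ne(1,1)$. At resolution $k$, the effective number of repeated predictor readings is $(m_1-1)+(m_2-1)k^{-2b}$. In particular, one predictor reading per subject gives a polynomial rate. If the response is sampled densely enough, it gives the same rate as complete noise-free curves. For $m_1\ge2$ we also find the minimax rate when the error process is only known to have Sobolev sample paths, and the exact smoothness above which the response helps. The rates are attained by a convex regularization method.
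\end{abstract}

\section{Introduction}
In many longitudinal studies, two processes are recorded on each subject, at different times and with error. One of them is often much cheaper to measure than the other. A blood sample may be taken once or twice, while a device records a second variable continually. It is natural to ask whether readings of one curve can make up for missing readings of the other.

We study this question in the functional linear model
\begin{equation}\label{model}
Y(t)=\int_0^1X(s)\,\beta(s,t)\,ds+\eta(t),\qquad t\in[0,1],
\end{equation}
where $X$ and the error process $\eta$ are centred and uncorrelated. For independent copies $(X_i,Y_i)$, $i=1,\dots,n$, the data are the observation times together with
\begin{equation}\label{data}
U_{ij}=X_i(S_{ij})+\varepsilon_{ij},\quad j\le m_1,\qquad\qquad
V_{ij}=Y_i(T_{ij})+\epsilon_{ij},\quad j\le m_2 .
\end{equation}
The times are uniform on $[0,1]$. The measurement errors are centred and identically distributed within each of the two types. Times, measurement errors and pairs of curves are mutually independent.

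Yao \textit{et al.} (2005) estimated $\beta$ from such data by principal component analysis. Mostafaiy \textit{et al.} (2017), whose work is our starting point, estimated $C_{XX}$, $C_{YY}$ and $C_{XY}$ by regularization in a reproducing kernel Hilbert space. They combined these into an estimate of $\beta$, and separately estimated the singular components of Yang \textit{et al.} (2011). Their rates depend on $m_1$ and $m_2$ through the harmonic mean. For a scalar response, see Zhou \textit{et al.} (2023) and Yan and Yao (2026b).

The sharpest result we know for \eqref{model}--\eqref{data} is due to Yan and Yao (2026a), who found the minimax prediction risk. If the eigenvalues of $C_{XX}$ decay like $k^{-a}$, and $\beta$ has smoothness $\gamma$ in $s$ in an aligned basis, their rate contains the term
\begin{equation}\label{YY}
(nm_1)^{-(2\gamma+a)/(2\gamma+2a+1)} .
\end{equation}
This term does not involve $m_2$. All of these methods invert an estimate of $C_{XX}$, and so need at least two readings of the predictor.

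The term \eqref{YY} is a worst case over classes that contain operators of low rank. When the regression operator $B$ is injective, every feature of $X$ leaves a trace in $Y$. If $\eta=0$, as in the simulations of Mostafaiy \textit{et al.} (2017), the covariance operators satisfy $\C_{YY}=B\,\C_{XY}$. This equation does not contain $C_{XX}$. It says that some readings of $Y$ are instruments for the regression of the others on $X$. We determine how much these instruments are worth, including when $\eta$ is present and they are not exactly valid.

The contributions are as follows. Parts (b) and (c) assume the Sobolev and moment conditions of Section 4, and that $B$ can be inverted at the loss of $b$ derivatives in the sense of condition (d) there.
\begin{itemize}
\item[a)] Suppose that $\eta$ is a random polynomial of bounded degree, that $\C_{XX}$ is injective, and that $B$ is injective modulo such polynomials. Then $\beta$ has an explicit expansion in the singular components of the cross-covariance. It is identified from $m_1=1$ and $m_2=2$ (Theorem \ref{T1}).
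\item[b)] For such errors, and all $(m_1,m_2)\neq(1,1)$, the minimax integrated squared error is of order $K^{-2\gamma}$, where
\begin{equation}\label{K}
K^{2\gamma+a+1}\Big(1+\frac{K}{m_2}\Big)\Big(1+\frac{K^a}{M(K)}\Big)=n,\qquad M(k)=(m_1-1)+(m_2-1)k^{-2b}
\end{equation}
(Theorem \ref{T3}). With $m_1=1$ and $m_2$ large enough, the rates for estimation and prediction are those for completely observed curves, and the term \eqref{YY} is absent (Corollary \ref{C1}).
\item[c)] When $\eta$ is only known to have paths of Sobolev smoothness $\nu$, and $m_1\geq 2$, we again find the minimax rate. The response can improve it if and only if $\nu>a+b+\gamma$ (Theorem \ref{T4}).
\end{itemize}

Using one noisy indicator as an instrument for another is a classical idea in errors-in-variables regression and factor analysis; see Madansky (1964) and Carroll \textit{et al.} (2006). Functional regression with an external instrument was studied by Florens and Van Bellegem (2015), Johannes (2016) and Seong and Seo (2025). Chen \textit{et al.} (2022) used lagged predictor curves as instruments. Our criterion is a generalized method of moments (Hansen, 1982), and the passage from moment equations to $L_2$ error follows the pattern of Chen and Reiss (2011). To our knowledge, the identification result in (a) for sparse curves, and the rates in (b) and (c), are new.

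Section 2 gives notation and the identification result. Section 3 defines the estimator, and Section 4 states the rates. Section 5 works through an example. The proofs are in Section 6.

\section{Notation and fundamental concepts and results}
\subsection{Covariance operators and singular components}
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$, and $u\otimes v$ for the operator $g\mapsto\langle g,v\rangle u$. Let $(Bg)(t)=\int\beta(s,t)g(s)\,ds$, so that $\|B\|_{\HS}=\|\beta\|_{L_2}$. Put $\C=E[X\otimes X]$, $\C_\eta=E[\eta\otimes\eta]$ and $|f|_X^2=\langle f,\C f\rangle$. Then
\[
\C_{XY}=E[X\otimes Y]=\C B^*,\qquad \C_{YY}=B\C B^*+\C_\eta .
\]
Fix $d\ge1$. Let $\mathcal E$ be the space of polynomials of degree less than $d$, and let $Q$ be the orthogonal projection onto $\mathcal E^\perp$. The condition $\eta\in\mathcal E$ allows a random intercept, a random slope and so on, with any joint law. It includes $\eta=0$.

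\begin{theorem}\label{T1}
Let $X$ and $\beta$ be square integrable, and let $\eta\in\mathcal E$ almost surely. Suppose that $\C$ and $QB$ are injective. Let $\C_{XY}Q=\sum_k\sigma_k\,\psi_k\otimes\phi_k$, $\sigma_k>0$, be a singular value decomposition. Then, in $L_2([0,1]^2)$,
\begin{equation}\label{expansion}
\beta(s,t)=\sum_{k\ge1}\frac1{\sigma_k}\,\psi_k(s)\,(\C_{YY}\phi_k)(t).
\end{equation}
Among models with these properties, the law of the data with $m_1=1$ and $m_2=2$ determines both $\beta$ and $\C$.
\end{theorem}

\subsection{The Sobolev scale}
Let $e_1,e_2,\dots$ be the orthonormal wavelet basis of Cohen \textit{et al.} (1993) on $[0,1]$, ordered by level. We take its regularity larger than every smoothness index used below. We rotate the coarsest level so that $e_1\equiv1$ and $e_1,\dots,e_d$ span $\mathcal E$. Let $P_k$ be the projection onto the span $\mathcal V_k$ of $e_1,\dots,e_k$, with $P_0=0$. Put $\Lambda e_j=je_j$ and $\|f\|_s=\|\Lambda^sf\|$, and let $\Hs^s$ be the corresponding Hilbert space. For the nonnegative indices that occur, $\Hs^s$ is the usual Sobolev space, and $\Hs^{-s}$ is its dual. For a kernel we use the isotropic Sobolev norm
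\[
\|\beta\|_\gamma^2=\sum_{i,j}(i\vee j)^{2\gamma}\langle e_j,Be_i\rangle^2 .
\]
We need two properties of the basis.
\begin{itemize}
\item[(W1)] $\sum_{j\le k}e_j(t)^2\lesssim k$ uniformly in $t$. Hence $\sum_jj^{-s}e_j(t)^2$ is bounded for each $s>1$.
\item[(W2)] If $h$ is a large power of two, each half of $[0,1]$ contains the supports of at least a constant multiple of $h$ functions $e_j$, $h/2<j\le h$, whose supports are pairwise disjoint.
\end{itemize}
We fix $a>1$, $\gamma>1/2$, $b>\gamma+1/2$ and $\nu>0$, and an integer $L$ that is sufficiently large in terms of these numbers, $d$ and the basis. Constants hidden in $\lesssim$ and $\asymp$ depend only on these quantities. In particular they do not depend on $n$, $m_1$ or $m_2$.

\section{Estimation procedures}
\subsection{Regressors and instruments}
The estimator has three integer tuning parameters $0\le r\le k\le J$, with $k\geq1$. Here $k$ and $J$ are the resolutions in $s$ and in $t$. Predictor readings are used as instruments up to resolution of order $r$, and response readings are used above it.

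Let $p=\lfloor m_1/2\rfloor$, $q=\lfloor m_2/2\rfloor$ and $\Pi=P_{Lk}-P_{r\vee d}$. By (W1), the point mass $\mathbf e(s)=\sum_je_j(s)e_j$ is bounded in $\Hs^{-\gamma}$. We split the readings of subject $i$ into four groups and set
\begin{align*}
x_i&=\frac1{m_1-p}\sum_{j>p}U_{ij}\,\mathbf e(S_{ij}),&
y_i&=\frac1{m_2-q}\sum_{j>q}V_{ij}\,P_J\mathbf e(T_{ij}),\\
z_{1i}&=\frac1p\sum_{j\le p}U_{ij}\,P_{Lr}\mathbf e(S_{ij}),&
z_{2i}&=\frac1q\sum_{j\le q}V_{ij}\,\Pi\,\mathbf e(T_{ij}).
\end{align*}
Given the curves, these four variables are independent, with means $X_i$, $P_JY_i$, $P_{Lr}X_i$ and $\Pi Y_i$. We omit $z_{1i}$ if $r=0$, and otherwise require $m_1\ge2$. We omit $z_{2i}$ if $r=k$, and otherwise require $m_2\ge2$.

\subsection{Estimating the regression function}
Let $\mathcal B$ be the set of operators $G$ with $G=P_JG$ and $\|G\Lambda^\gamma\|_{\HS}\le L$. Define
\[
\widehat\Phi_u(G)=\frac1n\sum_{i=1}^nz_{ui}\otimes(y_i-Gx_i),\qquad u=1,2 .
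\]
On the range of $\Pi$, define the weight matrix
\[
\widehat W=\frac1{\rho n}\sum_{i=1}^nz_{2i}\otimes z_{2i}+\Lambda^{-a-2b},\qquad \rho=1+\frac{k^{a+2b}}q .
\]
The estimator $\widehat\beta$ is the kernel of
\begin{equation}\label{est}
\widehat B=\mathop{\rm argmin}_{G\in\mathcal B}\ \Big\{\|\Lambda^{a/2}\widehat\Phi_1(G)\|_{\HS}^2+\|\widehat W^{-1/2}\widehat\Phi_2(G)\|_{\HS}^2\Big\}.
\end{equation}
A term is dropped when its instrument is omitted. The criterion depends on $G$ only through $Gx_1,\dots,Gx_n$. We take the minimizer with the smallest value of $\|G\Lambda^\gamma\|_{\HS}$, so that \eqref{est} is a finite-dimensional least squares problem over a ball. Neither measurement error variance has to be known or estimated.

\section{Rates of convergence}
Let $\F$ be the collection of distributions in \eqref{model}--\eqref{data} that satisfy the following conditions.
\begin{itemize}
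\item[(a)] $\|\beta\|_\gamma\le L$.
\item[(b)] $L^{-1}\|f\|_{-a/2}^2\le|f|_X^2\le L\|f\|_{-a/2}^2$ for all $f$.
\item[(c)] The fourth moments of $X(s)$, $Y(t)$, $\varepsilon_{ij}$ and $\epsilon_{ij}$ are at most $L$. For $Z=X$ and $Z=Y$, and all $f$, we have $E\langle Z,f\rangle^4\le L\,(E\langle Z,f\rangle^2)^2$.
\end{itemize}
Condition (b) says that the reproducing kernel Hilbert space of $C_{XX}$ is $\Hs^{a/2}$. It gives eigenvalues of order $k^{-a}$. The eigenfunctions are unknown, and no eigenvalue gaps are assumed. The next condition makes injectivity quantitative.
\begin{itemize}
\item[(d)] For all integers $0\le r\le k$ and all $g\in\mathcal V_k$, there are $g_1\in\mathcal V_{Lr}$ and $w\in\operatorname{span}\{e_j:\ r\vee d<j\le Lk\}$ such that
\[
\|g_1\|_{-a/2}+\|w\|_{-a/2-b}\le L\|g\|_{-a/2},\qquad |g-g_1-B^*w|_X\le\tfrac12|g|_X .
\]
\end{itemize}
Thus $\langle X,g\rangle$ can be approximated from the coarse part of $X$ and the fine part of $BX$, with weights that are rougher than $g$ by $b$ derivatives. For $r=0$, only $BX$ is used. The following lemma gives a sufficient condition on $B$ alone.

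\begin{lemma}\label{L1}
Suppose that (b) holds and that $B$ is bounded from $\Hs^{a/2}$ to $\Hs^{a/2+b}$. Suppose that $B$ has a left inverse $D$ on $\Hs^{a/2}$ which vanishes on $\mathcal E$ and is bounded from $\Hs^{s+b}$ to $\Hs^s$ for $s=0$ and $s=a$. Then (d) holds for all sufficiently large $L$.
\end{lemma}

We consider two subclasses of $\F$:
\[
\F_\infty=\{\text{(d) holds and }\eta\in\mathcal E\text{ a.s.}\},\qquad
\F_\nu=\{\text{(d) holds and }E\|\eta\|_\nu^2\le L\}.
\]
For a class $\mathcal G$, write
\[
\mathcal R(\mathcal G)=\inf_{\widetilde\beta}\sup_{F\in\mathcal G}E_F\|\widetilde\beta-\beta\|_{L_2}^2 .
\]
We also use the prediction loss $\mathcal P(\widehat\beta)=\|(\widehat B-B)\C^{1/2}\|_{\HS}^2$, which refers to a new, completely observed predictor.

\begin{theorem}\label{T2}
If $r=k$, let $F\in\F$. If $r<k$, assume one of the following:
\begin{itemize}
\item $F\in\F_\infty$, in which case put $\chi=0$;
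\item $F\in\F_\nu$, $r\ge1$ and $2\nu\ge a+2b$, in which case put $\chi=r^{a+2b-2\nu}$.
\end{itemize}
Let
\[
\Delta=\mathbf 1_{\{r\ge1\}}\,\frac rn\Big(1+\frac J{m_2}\Big)\Big(1+\frac{r^a}p\Big)
+\mathbf 1_{\{r<k\}}\Big\{\frac kn\Big(1+\frac J{m_2}\Big)\Big(1+\frac{k^{a+2b}}q\Big)+\chi\Big\}.
\]
Then $E\|\widehat\beta-\beta\|_{L_2}^2\lesssim k^{-2\gamma}+k^a\Delta$. Moreover, there is an event $\mathcal A$ with $P(\mathcal A^c)\lesssim k^2/n$ such that $E[\mathcal P(\widehat\beta)\mathbf 1_{\mathcal A}]\lesssim J^{-2\gamma}+k^{-2\gamma-a}+\Delta$.
\end{theorem}

For $(m_1,m_2)\ne(1,1)$, the left side of \eqref{K} is increasing in $K$. So \eqref{K} has a unique solution, which tends to infinity with $n$ uniformly in $m_1$ and $m_2$. For $m_1\ge2$, let $K_0$ solve the same equation with $M(k)$ replaced by $m_1-1$. The next two theorems hold for all $n\geq n_0$, where $n_0$ does not depend on $m_1$ or $m_2$. Their rates are attained by \eqref{est}.

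\begin{theorem}\label{T3}
For every $(m_1,m_2)\ne(1,1)$,
\[
\mathcal R(\F_\infty)\asymp K^{-2\gamma}.
\]
If $m_1=m_2=1$, then $\beta$ is not identifiable in $\F_\infty$. For comparison, $\mathcal R(\F)\asymp K_0^{-2\gamma}$ whenever $m_1\ge2$.
\end{theorem}

In $\F_\nu$ the response instruments are correlated with the error. This adds one term to the rate.

\begin{theorem}\label{T4}
Let $\kappa=\max\{2\gamma+a,\ 2\nu-a-2b\}$. For every $m_1\ge2$ and $m_2\ge1$,
\begin{equation}\label{ratenu}
\mathcal R(\F_\nu)\asymp K^{-2\gamma}+(nm_1)^{-\frac{2\gamma}{2\gamma+a}\cdot\frac{\kappa}{\kappa+a+1}} .
\end{equation}
If $\nu\le a+b+\gamma$, then $\mathcal R(\F_\nu)\asymp\mathcal R(\F)$ for all such $m_1,m_2$. If $m_1=1$, then $\beta$ is not identifiable in $\F_\nu$, whatever $m_2$ is.
\end{theorem}

\begin{corollary}\label{C1}
For $m_1=1$ and $m_2\ge2$,
\[
\mathcal R(\F_\infty)\asymp n^{-\frac{2\gamma}{2\gamma+a+1}}+(nm_2)^{-\frac{2\gamma}{2\gamma+2a+2b+1}}+(nm_2^2)^{-\frac{2\gamma}{2\gamma+2a+2b+2}} .
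\]
For any fixed $m_1\geq 1$, we have $\mathcal R(\F_\infty)\asymp n^{-2\gamma/(2\gamma+a+1)}$ if and only if
\begin{equation}\label{dense}
m_2\gtrsim n^{(a+2b)/(2\gamma+a+1)} .
\end{equation}
Under \eqref{dense}, the estimator can also be tuned so that $\mathcal P(\widehat\beta)=O_p(n^{-(2\gamma+a)/(2\gamma+a+1)})$ uniformly over $\F_\infty$. Neither rate can be improved over $\F_\infty$, even if all the curves $X_i$ and $Y_i$ are observed completely and without error.
\end{corollary}

\begin{corollary}\label{C2}
Let $m_1\ge2$ be fixed and let \eqref{dense} hold. Then $\mathcal R(\F)\asymp n^{-2\gamma/(2\gamma+2a+1)}$. The risk $\mathcal R(\F_\nu)$ is smaller than this by a power of $n$ if and only if $\nu>a+b+\gamma$. It has the complete-data order $n^{-2\gamma/(2\gamma+a+1)}$ if and only if $2\nu\ge a+2b+(a+1)(2\gamma+a)$.
\end{corollary}

\begin{remark}\rm
Each factor in \eqref{K} has its own source. The first is the cost for complete curves. The second is the cost of sampling the response as an outcome. The third is the cost of imperfect instruments. One reading of each curve is spent in forming the residual. At resolution $k$, each further predictor reading contributes one unit to $M(k)$, and each further response reading contributes $k^{-2b}$ units.
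\end{remark}

\begin{remark}\rm
The results assume centred curves and uniform observation times. The tuning depends on the parameters of the class, and we do not address adaptation. When $m_1\ge2$, the rate improves on $\mathcal R(\F)$ only if $m_2$ is much larger than $m_1K_0^{2b}$. When $m_1=1$, the response is useful in $\F_\infty$ as soon as $m_2=2$.
\end{remark}

\section{An example}
Let $X$ be a stationary Ornstein--Uhlenbeck process, so that (b) holds with $a=2$. Let $I_3$ be the operator of threefold integration from zero, and let $B=I_3(I+R)$. Here $R$ is any integral operator with an infinitely differentiable kernel for which $I+R$ is invertible. Then $\beta(s,t)$ is $(t-s)_+^2/2$ plus a smooth function on the whole square, and (a) holds with $\gamma=2$. For $d\le3$, Lemma \ref{L1} applies with $b=3$ and $Dg=(I+R)^{-1}g'''$.

The table gives the minimax rates for these values of $a$, $\gamma$ and $b$. They are computed from Theorems \ref{T3} and \ref{T4}. The rate for complete curves is $n^{-4/7}$.

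\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|lc|cccc|}
\hline
Class&$m_1$&$m_2=2$&$m_2\asymp n^{2/3}$&$m_2\asymp n$&$m_2\gtrsim n^{8/7}$\\
\hline
$\F$, or $\F_\nu$ with $\nu\le7$&2&$n^{-2/5}$&$n^{-4/9}$&$n^{-4/9}$&$n^{-4/9}$\\
$\F_{10}$&2&$n^{-2/5}$&$n^{-4/9}$&$n^{-8/15}$&$n^{-8/15}$\\
$\F_\infty$, or $\F_\nu$ with $\nu\ge13$&2&$n^{-2/5}$&$n^{-4/9}$&$n^{-8/15}$&$n^{-4/7}$\\
$\F_\infty$&1&$n^{-1/4}$&$n^{-4/9}$&$n^{-8/15}$&$n^{-4/7}$\\
\hline
\end{tabular}
\end{center}

\section{Proofs}
\subsection{Proof of Theorem \ref{T1}}
The adjoint of $\C_{XY}Q$ is $QB\C$, which is injective. So $(\psi_k)$ is a complete orthonormal system. Each $\phi_k$ lies in the range of $Q$, and hence $\C_\eta\phi_k=0$. Therefore
\[
\C_{YY}\phi_k=B\C B^*\phi_k=B\,\C_{XY}Q\phi_k=\sigma_kB\psi_k .
\]
Expanding the Hilbert--Schmidt operator $B$ as $\sum_kB\psi_k\otimes\psi_k$ gives \eqref{expansion}. The data determine the kernels $C_{XY}$ and $C_{YY}$, as the conditional means of $U_{11}V_{11}$ and $V_{11}V_{12}$ given the times. They therefore determine $B$. Since $QB$ is injective, the equation $QB\C=Q\C_{XY}^*$ then determines $\C$. $\blacksquare$

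\subsection{Proof of Lemma \ref{L1}}
Let $A$ be a large integer and let $g\in\mathcal V_k$. Put
\[
g_1=P_{Ar}g,\qquad g_2=g-g_1,\qquad w_0=D^*g_2,\qquad w=(P_{Ak}-P_r)w_0 .
\]
The first $d$ coefficients of $w_0$ vanish, because $D$ vanishes on $\mathcal E$. By interpolation and duality, $\|w_0\|_{-s-b}\le c\|g_2\|_{-s}$ for $s=0,a/2,a$. The case $s=a/2$ gives the required bound on $w$. The other two cases give
\[
\|w_0-w\|_{-a/2-b}\le(Ak)^{-a/2}\|w_0\|_{-b}+r^{a/2}\|w_0\|_{-a-b}\le2cA^{-a/2}\|g\|_{-a/2},
\]
since $g_2$ involves only the indices in $(Ar,k]$. Now $g_2-B^*w=B^*(w_0-w)$, and $B^*$ is bounded from $\Hs^{-a/2-b}$ to $\Hs^{-a/2}$. By (b), $|g_2-B^*w|_X\le|g|_X/2$ once $A$ is large enough. Condition (d) follows for every large $L\ge A$. $\blacksquare$

\subsection{Proof of Theorem \ref{T2}}
We drop the subject index. Terms that belong to an omitted instrument are to be deleted throughout. Let $W=E\widehat W$.

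\emph{Step 1: the weight matrix.} We claim that
\begin{equation}\label{fourth}
E\|W^{-1/2}z_2\|^4\lesssim(\rho k)^2 .
\end{equation}
Since $W\succeq\rho^{-1}\Pi\C_{YY}\Pi$, we have $E\|W^{-1/2}\Pi Y\|^2\le\rho Lk$. By (c) and Minkowski's inequality, $E\|W^{-1/2}\Pi Y\|^4\lesssim(\rho k)^2$.

Given the curves, $z_2-\Pi Y$ is an average of $q$ independent and identically distributed centred vectors. By (c) and (W1), the norm of each has unconditional fourth moment $O(k^2)$. So $E\|z_2-\Pi Y\|^4\lesssim k^2/q^2$. Also $\|W^{-1}\|\le(Lk)^{a+2b}\lesssim\rho q$. This proves \eqref{fourth}.

It follows that $E\|W^{-1/2}(\widehat W-W)W^{-1/2}\|_{\HS}^2\lesssim k^2/n$. Hence the event
\[
\mathcal A=\{W/2\preceq\widehat W\preceq3W/2\}
\]
satisfies $P(\mathcal A^c)\lesssim k^2/n$. If $r=k$, let $\mathcal A$ be the whole sample space.

\emph{Step 2: the empirical moments.} For a pair $\Phi=(\Phi_1,\Phi_2)$, put
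\[
\mathcal N(\Phi)^2=\|\Lambda^{a/2}\Phi_1\|_{\HS}^2+\|W^{-1/2}\Phi_2\|_{\HS}^2 .
\]
By conditional independence, the mean $\Phi(G)$ of $\widehat\Phi(G)$ is given by
\begin{equation}\label{pop}
\Phi_1(G)=P_{Lr}\C(P_JB-G)^*,\qquad \Phi_2(G)=\Pi B\C(P_JB-G)^*+\Pi\C_\eta P_J .
\end{equation}
Let $\mathcal D=\sup_{G\in\mathcal B}\mathcal N(\widehat\Phi(G)-\Phi(G))$ and $z=(\Lambda^{a/2}z_1,W^{-1/2}z_2)$. Since $\|G\Lambda^\gamma\|\le L$, the variable $\mathcal D$ is at most the norm of the centred sample mean of $z\otimes y$, plus $L$ times that of $z\otimes\Lambda^{-\gamma}x$. Write $\|\cdot\|_{L_2(P)}$ for the root mean square. Conditional independence and the Cauchy--Schwarz inequality give
\[
E\mathcal D^2\lesssim\frac1n\,\big\|E(\|z\|^2\mid X,Y)\big\|_{L_2(P)}\ \big\|E(\|y\|^2+\|x\|_{-\gamma}^2\mid X,Y)\big\|_{L_2(P)} .
\]
Let $\sigma_X^2$ and $\sigma_Y^2$ be the measurement error variances. We have
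\begin{align*}
E(\langle z_1,e_j\rangle^2\mid X,Y)&\le\langle X,e_j\rangle^2+\frac1p\int e_j^2\,(X^2+\sigma_X^2),\\
E(\|y\|^2\mid X,Y)&\le\|Y\|^2+\frac2{m_2}\int\sum_{j\le J}e_j^2\,(Y^2+\sigma_Y^2),\\
E(\|x\|_{-\gamma}^2\mid X,Y)&\lesssim\|X\|^2+\sigma_X^2 .
\end{align*}
By (b), (c) and Minkowski's inequality, the $L_2(P)$ norms of the right sides are $O(j^{-a}+1/p)$, $O(1+J/m_2)$ and $O(1)$. Together with \eqref{fourth}, this gives $E\mathcal D^2\lesssim\Delta$.

The operator $P_JB$ belongs to $\mathcal B$, and $\mathcal N(\Phi(P_JB))^2\lesssim\chi$. Indeed, $\Pi\C_\eta=0$ in $\F_\infty$. In $\F_\nu$ we have $\|\Lambda^\nu\C_\eta\|_{\HS}\le E[\|\eta\|_\nu\|\eta\|]\le L$, so that
\[
\|W^{-1/2}\Pi\C_\eta\|_{\HS}\le\|\Lambda^{a/2+b}\Pi\C_\eta\|_{\HS}\le L\,r^{a/2+b-\nu}.
\]
On $\mathcal A$, the definition \eqref{est} gives $\mathcal N(\widehat\Phi(\widehat B))\le\sqrt3\,\mathcal N(\widehat\Phi(P_JB))$. Let $f_j=(\widehat B-P_JB)^*e_j$ for $j\le J$. The triangle inequality and \eqref{pop} now yield
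\begin{equation}\label{moments}
E\Big[\mathbf 1_{\mathcal A}\sum_{j\le J}\big\{\|P_{Lr}\C f_j\|_{a/2}^2+\|W^{-1/2}\Pi B\C f_j\|^2\big\}\Big]\lesssim\Delta,\qquad
\sum_{j\le J}\|f_j\|_\gamma^2\le4L^2 .
\end{equation}

\emph{Step 3: the moments control the error.} Let $f\in\Hs^\gamma$ and $g=P_kf$. If $r<k$, take $g_1$ and $w$ from (d). If $r=k$, take $g_1=g$ and $w=0$. We first check that
\begin{equation}\label{wW}
\langle w,Ww\rangle\lesssim|g|_X^2 .
\end{equation}
By the definition of $W$,
\[
\langle w,Ww\rangle\lesssim|B^*w|_X^2+\var\langle\eta,w\rangle+\frac{\|w\|^2}{\rho q}+\|w\|_{-a/2-b}^2 .
\]
The first and last terms are $O(|g|_X^2)$ by (b) and (d). The second is zero in $\F_\infty$, and at most $L\|w\|_{-\nu}^2\le L\|w\|_{-a/2-b}^2$ in $\F_\nu$. The third is $O(\|w\|_{-a/2-b}^2)$, because $\rho q\ge k^{a+2b}$ and $w\in\mathcal V_{Lk}$. This proves \eqref{wW}.

Put $g_0=g-g_1-B^*w$. Then
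\[
|g|_X^2=\langle g_1,P_{Lr}\C f\rangle+\langle w,\Pi B\C f\rangle+\langle g_0,\C f\rangle-\langle g,\C(f-g)\rangle .
\]
Since $|g_0|_X\le|g|_X/2$, the last two terms add up to at most $\frac12|g|_X^2+\frac32|g|_X|f-g|_X$. Apply the Cauchy--Schwarz inequality to the first two terms, using (d) and \eqref{wW}, and divide by $|g|_X$. As $|f-g|_X^2\lesssim k^{-2\gamma-a}\|f\|_\gamma^2$, we obtain
\begin{equation}\label{link}
|g|_X^2+|f|_X^2\lesssim\|P_{Lr}\C f\|_{a/2}^2+\|W^{-1/2}\Pi B\C f\|^2+k^{-2\gamma-a}\|f\|_\gamma^2 .
\end{equation}

\emph{Step 4: conclusion.} By (b), $\|f\|^2\lesssim k^a|g|_X^2+k^{-2\gamma}\|f\|_\gamma^2$. Apply this and \eqref{link} to each $f_j$, and sum using \eqref{moments}. Then add $\|B-P_JB\|_{\HS}^2\le L^2J^{-2\gamma}$. This gives both bounds on $\mathcal A$. The $L_2$ loss never exceeds $4L^2$. When $r<k$ we have $k^2/n\le k^a\Delta$, so the contribution of $\mathcal A^c$ to the $L_2$ risk is absorbed. $\blacksquare$

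\subsection{Upper bounds in Theorems \ref{T3} and \ref{T4}}
Take $J=k$. In each case it suffices to show that $\Delta\lesssim k^{-2\gamma-a}$. Note that $m_1-1\le2p$ and $m_2-1\le2q$. For $1\le k\le K$, equation \eqref{K} gives
\begin{equation}\label{budget}
\frac kn\Big(1+\frac k{m_2}\Big)\Big(1+\frac{k^a}{M(k)}\Big)\le k^{-2\gamma-a}.
\end{equation}

For $\F$, take $r=k=\lfloor K_0\rfloor$ and use the same inequality with $m_1-1$ in place of $M(k)$.

For $\F_\infty$, take $k=\lfloor K\rfloor$. If $m_1-1\ge(m_2-1)k^{-2b}$, then $M(k)\le4p$, and we take $r=k$. Otherwise $M(k)\le4qk^{-2b}$, and we take $r=0$. In both cases \eqref{budget} bounds $\Delta$.

For $\F_\nu$, put
\begin{equation}\label{ell}
\ell=(nm_1)^{1/(\kappa+a+1)},\qquad k=\big\lfloor\min\{K,\ \ell^{\kappa/(2\gamma+a)}\}\big\rfloor .
\end{equation}
Then $k^{-2\gamma}$ has the order in \eqref{ratenu}, and $\ell^{-\kappa}\le k^{-2\gamma-a}$. If $m_1-1\ge(m_2-1)k^{-2b}$, take $r=k$ as before.

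Otherwise $m_2>k^{2b}\ge k$, so that $1+k/m_2\le2$. Take $r=\min\{\lfloor\ell\rfloor,k\}$. The first term of $\Delta$ is then $O(k/n+\ell^{-\kappa})$, as required. If $r<k$, then $\ell<\ell^{\kappa/(2\gamma+a)}$, which forces $\kappa=2\nu-a-2b>2\gamma+a$. So Theorem \ref{T2} applies with $\chi=r^{-\kappa}\lesssim\ell^{-\kappa}$. The remaining term is bounded by \eqref{budget}.

If $\nu\le a+b+\gamma$, then $\kappa=2\gamma+a$ and these choices always have $r=k$. The upper bound in \eqref{ratenu} then holds over all of $\F$. Since $\F_\nu\subset\F$, the lower bound below gives $\mathcal R(\F_\nu)\asymp\mathcal R(\F)$. $\blacksquare$

\subsection{Lower bounds in Theorems \ref{T3} and \ref{T4}}
All curves in this subsection are jointly Gaussian, and the measurement errors are $N(0,1)$. Condition (c) then follows from bounded pointwise variances, which hold by (a), (b), (W1) and the form of $\eta$. The number $\delta>0$ is a small constant. The constants used to check membership of the classes do not depend on $L$.

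\medskip
\emph{A reference model.} Let $\bar\imath$ be the least power of two with $\bar\imath\ge i$. Let $\pi(1)<\pi(2)<\cdots$ be the indices $j>d$ for which $e_j$ is supported in $[0,1/2]$. By (W2), $i+d\le\pi(i)\lesssim i$. Put
\[
\C_0=\sum_i\bar\imath^{\,-a}e_i\otimes e_i,\qquad B_0=\sum_i\bar\imath^{\,-b}e_{\pi(i)}\otimes e_i .
\]
Condition (a) holds because $b>\gamma+1/2$, and (b) is clear. For $g\in\mathcal V_k$, let
\begin{equation}\label{witness}
g_1=P_{Lr}g,\qquad w=\sum_{Lr<i\le k}\bar\imath^{\,b}\langle g,e_i\rangle e_{\pi(i)} .
\end{equation}
These meet the index and norm requirements of (d), and $B_0^*w=g-g_1$.

Let $h$ be a large power of two and let $\lambda=h^{-a}$. By (W2), choose $N\asymp h$ and basis functions $f_1,\dots,f_N$ with indices in $(h/2,h]$ and disjoint supports in $[1/2,1]$. Choose $f_1',\dots,f_N'$ in the same way in $[0,1/2]$. Write $B_0f_i=h^{-b}\tilde f_i$. The $\tilde f_i$ are basis functions supported in $[0,1/2]$, with indices of order $h$.

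\medskip
\emph{Packings.} For $J=1$ and for $J=N$, there is a set $\mathcal X_J$ of $J\times N$ matrices with
\[
\log|\mathcal X_J|\gtrsim JN,\qquad \|\Xi-\Xi'\|_{\HS}^2\asymp J\quad(\Xi\ne\Xi'),\qquad \Xi\Xi^\top=I_J,\qquad(\Xi^\top\Xi)_{ii}=J/N .
\]
For $J=1$, apply the Varshamov--Gilbert bound to $\{\pm N^{-1/2}\}^N$. For $J=N$, take a maximal $\sqrt N$-separated subset of $SO(N)$. To count it, recall that a $1$-Lipschitz function of a Haar matrix exceeds its mean by $t$ with probability at most $e^{-cNt^2}$ (Meckes, 2019, Theorem 5.17). The trace is $\sqrt N$-Lipschitz and has mean zero. So the ball $\{\|\Xi-I\|_{\HS}^2\le N\}=\{\operatorname{tr}\Xi\ge N/2\}$ has measure at most $e^{-cN^2/4}$, and the claim follows.

We construct models indexed by $\Xi\in\mathcal X_J$. Let $\KL$ be the largest Kullback--Leibler divergence between the data of one subject under two of them. Suppose that $n\KL\lesssim\delta^2JN$, with $\delta$ small. By Fano's lemma (Tsybakov, 2009), every estimator then errs by at least half the minimum separation, with probability at least $1/2$ under one of the models.

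We compute divergences given the times and then average. If $\Sigma$ and $\Sigma'$ are two covariance matrices of the readings, the sum of the two directed divergences is
\[
\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_{\HS}^2 .
\]
Because $\Sigma,\Sigma'\succeq I$, this has two consequences.
\begin{itemize}
\item[(G1)] The divergence is at most $\frac12\|\Sigma-\Sigma'\|_{\HS}^2$.
\item[(G2)] If $\Sigma-\Sigma'=uv^\top+vu^\top$ and $\Sigma,\Sigma'\succeq c\,uu^\top$, the divergence is at most $2\|v\|^2/c$.
\end{itemize}

\medskip
\emph{The term $K^{-2\gamma}$.} Choose $h\asymp K$ and write $M=M(h)$. Let $(J,\mu)=(1,1)$ if $m_2\ge h$, and $(J,\mu)=(N,m_2)$ otherwise. Then $J/\mu\asymp1+h/m_2$, and \eqref{K} becomes
\[
n\mu\lambda\min\{1,\lambda M\}\asymp Jh^{2\gamma+1}.
\]
Put $\theta^2=\delta^2h^{-2\gamma}/J$. It is enough to find models in the class with
\begin{equation}\label{target}
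\|B_\Xi-B_{\Xi'}\|_{\HS}^2\gtrsim\theta^2J,\qquad \KL\lesssim\theta^2J\mu\lambda\min\{1,\lambda M\}.
\end{equation}
We use one construction when $M\ge1$ and another when $M<1$.

\medskip
\emph{Construction I, for $M\ge1$: the predictor covariance is fixed.} Let $o_1=e_1$ if $J=1$, and $o_j=f_j$ if $J=N$. Take $\C=\C_0$, and $\eta=\xi e_1$ with an independent $\xi\sim N(0,1)$. Let
\[
B_\Xi=B_0+\theta\sum_{j,i}\Xi_{ji}\,o_j\otimes f_i .
\]
The added kernel has squared $\gamma$-norm at most $h^{2\gamma}\theta^2J=\delta^2$. The function $w$ in \eqref{witness} is orthogonal to every $o_j$, so (d) holds. These models belong to both $\F_\infty$ and $\F_\nu$, and they have the separation required in \eqref{target}.

For a first bound on $\KL$, reveal $X$. The response readings then have covariance $I+\mathbf 1\mathbf 1^\top$, and only their mean depends on $\Xi$. If $J=1$, the mean moves along $\mathbf 1$. In both cases we get
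\[
\KL\le\max_{\Xi,\Xi'}\frac\mu2E\|(B_\Xi-B_{\Xi'})X\|^2\lesssim\theta^2J\mu\lambda .
\]

For a second bound, use $\Xi\Xi^\top=I_J$. The parts of $\C_{XY}$ and $\C_{YY}$ that depend on $\Xi$ are, respectively,
\begin{equation}\label{Gamma}
\theta\lambda\sum_{j,i}\Xi_{ji}\,f_i\otimes o_j\qquad\text{and}\qquad
\Gamma_\Xi=\theta\lambda h^{-b}\sum_{j,i}\Xi_{ji}\,(o_j\otimes\tilde f_i+\tilde f_i\otimes o_j).
\end{equation}
If $J=N$, the kernel of $\Gamma_\Xi$ vanishes on the diagonal, because $o_j$ and $\tilde f_i$ have disjoint supports. Then (G1) gives
\[
\KL\lesssim\theta^2J\lambda^2\{m_1m_2+m_2(m_2-1)h^{-2b}\}.
\]
If $J=1$, apply (G2), with $u$ equal to zero on the predictor readings and one on the response readings. The random intercept ensures $\Sigma\succeq uu^\top$. This gives
\[
\KL\lesssim\theta^2\lambda^2(m_1+m_2h^{-2b}).
\]
Since $M\ge1$, both bounds are $O(\theta^2J\mu\lambda^2M)$. This proves \eqref{target}.

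The same argument with $B_0=0$, $M=m_1-1$ and $h\asymp K_0$ shows that $\mathcal R(\F)\gtrsim K_0^{-2\gamma}$.

\medskip
\emph{Construction II, for $M<1$: the cross-covariance is fixed.} Here $m_1=1$, and we take $\eta=0$. We first choose an operator $B_1$ and basis functions $\alpha_j$, $o_j$, $j\le J$, such that
\[
B_1\alpha_j=s\,o_j,\qquad\C_0\alpha_j=\lambda'\alpha_j .
\]
\begin{itemize}
\item If $J=1$, let $B_1=B_0$ and $\alpha_1=e_{\pi(1)}$. Then $s\asymp\lambda'\asymp1$.
\item If $J=N$, let $\alpha_j=f_j'$, $o_j=f_j$ and $s=h^{-\gamma-1/2}$, so that $\lambda'=\lambda$. Let $B_1$ agree with $B_0$ on all other basis functions.
\end{itemize}
In the second case $B_1$ satisfies (a), because $h^{2\gamma}s^2N\lesssim1$. In \eqref{witness}, replace the term belonging to $\alpha_j$ by $s^{-1}\langle g,\alpha_j\rangle o_j$. Since $s^{-1}\le h^b$, and $o_j$ and $\alpha_j$ lie on the same level, the index and norm requirements of (d) still hold. In both cases $B_1^*w=g-g_1$.

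Now put
\[
E_\Xi=\tau\sum_{j,i}\Xi_{ji}\,(\alpha_j\otimes f_i+f_i\otimes\alpha_j),\qquad
\tau=\frac\theta s\Big(\frac\lambda{\lambda'}\Big)^{1/2}\lesssim\delta,
\]
and define
\[
\C_\Xi=\C_0^{1/2}(I+E_\Xi)^{-1}\C_0^{1/2},\qquad B_\Xi=B_1\big(I+\C_0^{1/2}E_\Xi\C_0^{-1/2}\big).
\]
These are well defined, because $E_\Xi$ acts on finitely many eigenfunctions of $\C_0$ and has norm $\tau$. Explicitly,
\[
B_\Xi-B_1=\theta\sum_{j,i}\Xi_{ji}\,o_j\otimes f_i+\theta\,\frac{h^{-b}\lambda}{s\lambda'}\sum_{j,i}\Xi_{ji}\,\tilde f_i\otimes\alpha_j .
\]
The second coefficient is $O(\theta)$, and the two sums act on orthogonal subspaces. This gives (a) and the separation in \eqref{target}. Condition (b) holds because $\tau$ is small. For (d), note that
\[
\|\C_0^{1/2}(B_\Xi-B_1)^*w\|=\|E_\Xi\C_0^{1/2}(g-g_1)\|\le\tau\|\C_0^{1/2}g\| .
\]
So the models belong to $\F_\infty$ when $\delta$ is small.

The cross-covariance does not depend on $\Xi$, since $B_\Xi\C_\Xi=B_1\C_0$. Neither does the variance function of $X$. To see this, use $E_\Xi^3=\tau^2E_\Xi$ to write
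\[
(I+E_\Xi)^{-1}=I+\frac{E_\Xi^2-E_\Xi}{1-\tau^2}.
\]
The functions $\alpha_j$ and $f_i$ all have disjoint supports. So the kernel of $\C_0^{1/2}E_\Xi\C_0^{1/2}$ vanishes on the diagonal. The kernel of $\C_0^{1/2}E_\Xi^2\C_0^{1/2}$ there equals
\[
\tau^2\Big\{\lambda'\sum_j\alpha_j^2+\lambda\frac JN\sum_if_i^2\Big\},
\]
which is free of $\Xi$. Finally, $\C_{YY}=B_1\C_0B_1^*+\Gamma_\Xi$, with $\Gamma_\Xi$ defined as in \eqref{Gamma}. As $m_1=1$, only the covariances among the response readings depend on $\Xi$.

If $J=N$, the kernel of $\Gamma_\Xi$ again vanishes on the diagonal, and (G1) gives
\begin{equation}\label{KLII}
\KL\lesssim\theta^2J\lambda^2\,m_2(m_2-1)h^{-2b}=\theta^2J\mu\lambda^2M .
\end{equation}
If $J=1$, then $\C_{YY}\succeq(1-\tau)B_1\C_0B_1^*\succeq c\,o_1\otimes o_1$. The single predictor reading has bounded variance and contains independent unit noise. Its correlation with any linear combination of the response readings is therefore bounded away from one. Hence $\Sigma$ dominates a constant multiple of its block diagonal part. So (G2) applies with $u=(0,o_1(T_{11}),\dots,o_1(T_{1m_2}))^\top$, and gives $\KL\lesssim\theta^2\lambda^2m_2h^{-2b}\lesssim\theta^2\lambda^2M$. Since $\lambda M<1$, this proves \eqref{target}.

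\medskip
\emph{Failure of identification.} Use Construction II with a fixed large $h$, $J=N$ and $\Xi=\pm I$. If $m_1=m_2=1$, the divergence in \eqref{KLII} is zero, although the two coefficient functions differ. So $\beta$ is not identifiable in $\F_\infty$.

For $\F_\nu$, let $P$ be the projection onto the span of the $o_j$ and $\tilde f_i$. Add an independent Gaussian error process with covariance $\theta\lambda h^{-b}P-\Gamma_\Xi\succeq0$. For small $\delta$ it satisfies $E\|\eta\|_\nu^2\le L$. Now $\C_{YY}$ is also free of $\Xi$. The two laws of the data therefore agree for $m_1=1$ and every $m_2$.

\medskip
\emph{Construction III, for the second term of \eqref{ratenu}: the law of the response is fixed.} With $\ell$ as in \eqref{ell}, choose powers of two $h\asymp\ell$ and $h_*\asymp h^{\kappa/(2\gamma+a)}$ such that $h_*\ge2h$. Put $\lambda_*=h_*^{-a}$, and now let $\theta^2=\delta^2h^{-\kappa}$. Choose basis functions $f_1^*,\dots,f_N^*$ with indices in $(h_*/2,h_*]$.

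Let $\xi$, $\zeta_i$ and $\zeta_i^*$ be independent $N(0,1)$ variables. Define a process $X^0$ by
\[
\langle X^0,f_i\rangle=\lambda^{1/2}(\zeta_i+\zeta_i^*),\qquad\langle X^0,f_i^*\rangle=\lambda_*^{1/2}\zeta_i^* .
\]
Its other coefficients are independent of these variables and distributed as under $\C_0$. For $\Xi\in\mathcal X_1$, put $\varphi_\Xi=\sum_i\Xi_if_i$ and
\[
X=X^0+\theta\lambda^{1/2}\xi\,\varphi_\Xi,\qquad Y=B_0X^0+\xi e_1 .
\]
Condition (b) holds. To put this in the form \eqref{model}, define
\[
u_\Xi=e_1-\theta\lambda^{1/2}B_0\varphi_\Xi,\qquad v_\Xi=\sum_i\Xi_i\big(\lambda^{-1/2}f_i-\lambda_*^{-1/2}f_i^*\big).
\]
Then $Y=B_0X+\xi u_\Xi$. The curve $X$ carries information about $\xi$ only through the variables $\zeta_i+\theta\Xi_i\xi$. Hence $E(\xi\mid X)=\theta\langle X,v_\Xi\rangle/(1+\theta^2)$, and \eqref{model} holds with
\[
B_\Xi=B_0+\frac\theta{1+\theta^2}\,u_\Xi\otimes v_\Xi,\qquad\eta=\{\xi-E(\xi\mid X)\}\,u_\Xi .
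\]

We check that this model belongs to $\F_\nu$. First, $\|u_\Xi\|_\gamma\lesssim1$ and $\theta\|v_\Xi\|_\gamma\lesssim\theta h_*^{\gamma+a/2}\lesssim\delta$, which gives (a). Next,
\[
E\|\eta\|_\nu^2\le\|u_\Xi\|_\nu^2\lesssim1+\theta^2h^{2\nu-a-2b}\lesssim1,
\]
because $\kappa\ge2\nu-a-2b$. Finally, take $w$ from \eqref{witness}. We have $\langle u_\Xi,w\rangle=-\theta\lambda^{1/2}\langle\varphi_\Xi,g-g_1\rangle$ and $|v_\Xi|_X^2=1+\theta^2$. So $|(B_\Xi-B_0)^*w|_X\lesssim\theta^2|g|_X$, which gives (d).

Since $B_\Xi^*e_1=\theta v_\Xi/(1+\theta^2)$, the squared separation is at least of order $\theta^2/\lambda_*\asymp\delta^2h_*^{-2\gamma}$. To bound the divergence, reveal $(X^0,\xi)$. Its law does not depend on $\Xi$, and it determines $Y$ in the same way in every model. Only the means of the predictor readings then depend on $\Xi$. Therefore
\[
n\KL\lesssim nm_1\theta^2\lambda=\delta^2nm_1h^{-\kappa-a}\asymp\delta^2N .
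\]
Fano's lemma gives $\mathcal R(\F_\nu)\gtrsim h_*^{-2\gamma}$, which is the second term of \eqref{ratenu}. The first term comes from Construction I, since $m_1\ge2$ implies $M\ge1$. $\blacksquare$

\subsection{Proofs of Corollaries \ref{C1} and \ref{C2}}
For $m_1=1$ and $m_2\geq2$, the left side of \eqref{K} is of order
\[
K^{2\gamma+a+1}\Big(1+\frac{K^{a+2b}}{m_2}+\frac{K^{a+2b+1}}{m_2^2}\Big).
\]
This gives the three-term rate. Let $k_*=n^{1/(2\gamma+a+1)}$. By \eqref{K}, $K\asymp k_*$ exactly when $m_2\gtrsim k_*$ and $M(k_*)\gtrsim k_*^a$. For fixed $m_1$, this is \eqref{dense}.

Under \eqref{dense}, apply Theorem \ref{T2} with $r=0$, $k=\lfloor k_*\rfloor$ and $J=\lceil k^{1+a/(2\gamma)}\rceil$. Then $J\lesssim m_2$, $\Delta\lesssim k/n$ and $k^2/n\to0$. This gives the prediction rate.

For completely observed curves, use Construction I with $J=1$ and $h\asymp k_*$. Given $X$, the models differ only in the mean of the unit-variance normal variable $\langle Y,e_1\rangle$. So $n\KL\lesssim n\theta^2\lambda\asymp\delta^2N$. The squared separation is of order $h^{-2\gamma}$ in $L_2$, and $h^{-2\gamma-a}$ in the prediction norm, which is common to these models. Fano's lemma completes the proof of Corollary \ref{C1}.

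In Corollary \ref{C2} we have $K\asymp k_*$ and $K_0\asymp n^{1/(2\gamma+2a+1)}$. The exponent
\[
\frac{2\gamma}{2\gamma+a}\cdot\frac\kappa{\kappa+a+1}
\]
in \eqref{ratenu} is strictly increasing in $\kappa$. It equals $2\gamma/(2\gamma+2a+1)$ at $\kappa=2\gamma+a$, and $2\gamma/(2\gamma+a+1)$ at $\kappa=(a+1)(2\gamma+a)$. Both claims follow from the definition of $\kappa$. $\blacksquare$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). \textit{Measurement Error in Nonlinear Models}, 2nd ed. Chapman and Hall.
\item Chen, C., Guo, S. and Qiao, X. (2022). Functional linear regression: dependence and error contamination. \textit{J. Bus. Econom. Statist.} 40. arXiv:1806.05471.
\item Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. \textit{Econometric Theory} 27, 497--521.
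\item Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \textit{Appl. Comput. Harmon. Anal.} 1, 54--81.
\item Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. \textit{J. Econometrics} 186, 465--476.
\item Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \textit{Econometrica} 50, 1029--1054.
\item Johannes, J. (2016). Functional linear instrumental regression under second order stationarity. arXiv:1603.01649.
\item Madansky, A. (1964). Instrumental variables in factor analysis. \textit{Psychometrika} 29, 105--113.
\item Meckes, E. S. (2019). \textit{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\item Mostafaiy, B., FaridRohani, M. and Chenouri, S. (2017). Optimal estimation in functional linear regression for sparse noise-contaminated data. arXiv:1711.04854.
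\item Seong, D. and Seo, W.-K. (2025). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. \textit{Econometric Theory}. arXiv:2110.12722.
\item Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\item Yan, S. and Yao, F. (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\item Yan, S. and Yao, F. (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
\item Yang, W., M\"uller, H.-G. and Stadtm\"uller, U. (2011). Functional singular component analysis. \textit{J. R. Stat. Soc. B} 73, 303--324.
\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. \textit{Ann. Statist.} 33, 2873--2903.
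\item Zhou, H., Yao, F. and Zhang, H. (2023). Functional linear regression for discretely observed data: from ideal to reality. \textit{Biometrika} 110, 381--393.
\end{list}

\end{document}
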